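\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\ROB}{\mathrm{ROB}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\tr}{\mathrm{truth}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Making Auction Revenue Robust to Aftermarkets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revenue-optimal auctions discriminate between buyers, bundle items and sell lotteries. Resale threatens all three. We determine how much revenue a seller can lose when she cannot prevent it. Buyers' valuations are drawn independently from known distributions with finite support. The seller wants a guarantee that holds in every Bayes--Nash equilibrium, whichever voluntary and unsubsidized aftermarket follows her auction. For $m$ items and arbitrary monotone valuations, the worst-case ratio between the optimal revenue without resale and the best such guarantee is $(1+o(1))\ln m$. The lower bound needs only identical items, unit-demand buyers and a competitive aftermarket. For additive buyers the ratio is at most $10$, for any number of items and any correlation among a buyer's own item values. For a single item the worst-case ratio is exactly $2$. These upper bounds use participation bonuses and side bets. For identical items with non-increasing marginal values, we also obtain ratio $O(\log m)$ with pay-your-bid auctions that use neither.
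\end{abstract}

\section{Introduction}

A seller who maximizes revenue misallocates on purpose. She favors weak buyers over strong ones, ties items together, and rations by lottery. These devices work because a buyer who refuses the seller's terms goes without. If buyers can trade afterwards, one of them can take the cheapest offer and supply the others.

Sellers of emission allowances, securities and tickets can rarely forbid such trade, and they may not know how it is organized. This raises a basic question about the theory of optimal auctions: \emph{how much of the optimal revenue can a seller secure when she has no control over the aftermarket?}

\paragraph{A Model of Aftermarkets.}
We use the model of \citet{BILL}. An auction is followed by an arbitrary release of information and then by an arbitrary \emph{trade mechanism}, which is only required to be voluntary and unsubsidized. They show that smooth auctions and balanced prices keep their \emph{welfare} guarantees in every equilibrium of the combined market. We hold \emph{revenue} to the same standard. Throughout, valuations are independent across buyers and the priors are known and finitely supported. The \emph{price of resale} of an instance is the optimal Bayesian revenue when resale is banned, divided by the best revenue that an auction can guarantee over all aftermarkets and all equilibria.

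The closest earlier result on revenue is due to \citet{CS}. For a single item, under regularity assumptions, they show that the Vickrey auction with bidder-specific reserves of \citet{AC04} is optimal against unknown resale. Their guarantee concerns the truthful equilibrium, and resale is known to create speculative and collusive equilibria in second-price and English auctions \citep{GT,GTZ}. We know of no earlier bound on the price of resale for general multi-item valuations, even when the seller selects the equilibrium.

\paragraph{Aftermarkets Can Cost a Logarithmic Factor.}
We first show that some loss is unavoidable, however the auction is designed.

\medskip\noindent\textbf{Theorem} (informal).
With $m$ identical items and unit-demand buyers, the price of resale can be $(1-o(1))\ln m$. With one item it can be arbitrarily close to $2$. A competitive aftermarket suffices for both bounds.

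\paragraph{Auctions Whose Revenue Is Robust to Aftermarkets.}
One might expect far worse with multi-dimensional valuations. Already for one additive buyer and two correlated items, no menu of bounded size guarantees a positive fraction of the optimal revenue \citep{HN}. Revenue then rests on fine distinctions between lotteries, which even a small chance of buying second-hand could erase. Our main result is that the unit-demand example is nevertheless asymptotically the worst, and that for additive buyers the loss does not grow at all.

\medskip\noindent\textbf{Theorem} (informal).
For any number of buyers with independent, finitely supported priors, the price of resale is at most
\begin{itemize}
\item $\ln m+O(\sqrt{\log m})$ for $m\ge2$ items and arbitrary monotone valuations, including complements;
\item $10$ for additive valuations, with any number of items and any correlation across items;
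\item $2$ for a single item, with no regularity assumption.
\end{itemize}

The proof starts from an accounting constraint. An aftermarket can reward a buyer for a bid that she would regret in the auction alone, but it must pay for this out of the gains from trade that the auction leaves behind. The difficulty is one of scale. Welfare can exceed revenue by any factor, so even a nearly efficient auction may leave enough to pay every buyer to bid low. We need an auction that withholds items as the optimal mechanism does, yet leaves the aftermarket a budget comparable to \emph{revenue}.

Our \emph{menu auction} offers each buyer her lotteries from the optimal mechanism at a discount. It serves the highest report, and with a small probability gives that buyer everything instead of her lottery. This probability rises with her report just as fast as a bound on her chance of being outbid falls. As a result, bidding low to buy from the winner is no better than bidding high. The remaining errors are charged to the revenue of a Vickrey auction with reserves, which we also make robust. The seller runs the better of the two auctions.

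\paragraph{Guarantees without Subsidies.}
To exclude all bad equilibria, the auctions above pay bonuses for participation and let buyers bet on one another's reports. A buyer can always abstain at no cost, but a participant may lose money ex post, and the stakes may be large. These auctions establish what is possible, and we make no claim that they are practical or computationally efficient. In the multi-unit model that \citet{BILL} use for carbon allowances, the right order of magnitude needs neither device.

\medskip\noindent\textbf{Theorem} (informal).
For $m\ge 2$ identical items and non-increasing marginal values, either a discriminatory auction with a reserve or a first-price version of the menu auction guarantees an $\Omega(1/\log m)$ fraction of the optimal revenue. All payments are non-negative.

\medskip
Finally, Appendix~\ref{apx:symmetric} proves a conjecture of \citet{BILL} about welfare. With i.i.d.\ buyers, every equilibrium of a single-item first-price auction followed by a trade mechanism is efficient, whether or not bids are monotone.

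\subsection{Additional Related Work}

\paragraph{Revenue and Resale.}
\citet{Zheng} gives conditions under which the revenue of \citet{Myerson} survives when each owner resells optimally. \citet{AC99} show that misallocation is pointless when resale is perfect. \citet{LM} study a monopolist facing resale, and \citet{Dworczak} studies what a mechanism should disclose to an aftermarket. \citet{ABGP} obtain revenue guarantees that are robust to intermediaries. \citet{CK} show that collusion costs the seller nothing if it begins after buyers have committed to participate. In our model a buyer can abstain and still trade.

\paragraph{Approximately Optimal Auctions.}
Simple auctions approximate the optimal revenue when a buyer's item values are independent \citep{Yao,CZ}. We do not assume such independence. We do use three ideas from this literature. Discounting prices to absorb errors in incentives appears in \citet{BBHM}, who credit Nisan, and in \citet{RW}. Integrating demand over a uniform price to compare revenue with welfare appears in \citet{LS} and \citet{BBM}. Our single-item reserves use a prophet-inequality threshold \citep{SC,CHMS}.

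\paragraph{Full Implementation.}
Letting agents challenge one another to remove unwanted equilibria is a theme of implementation theory \citep{Maskin,AM}. Our bets enforce, in expectation, quotas like those that \citet{JS} impose across linked decisions. Our bonuses resemble contracts that insure an agent against the absence of others \citep{Segal}. Here these devices must also withstand side payments from an unknown aftermarket.

\section{Preliminaries}

\subsection{The Basic Setting}

\paragraph{The Allocation Problem.}
A seller has a set $M$ of $m$ items. There are $n\ge2$ risk-neutral buyers with quasilinear utility. Buyer $i$ has a monotone valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. It is drawn independently from a commonly known distribution $F_i$ with finite support $\Theta_i$, and when bidding she observes nothing else. Let $F=\times_iF_i$. We write $\OPT(\bv,S)$ for the largest welfare of an allocation of the items in $S$. For a lottery $X$ over bundles, $v(X)$ is its expected value.

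\begin{definition}
An instance has \emph{block size} $d$ if $M$ can be partitioned into blocks $B_1,B_2,\dots$ of at most $d$ items each, such that $v(S)=\sum_jv(S\cap B_j)$ for all $S\subseteq M$ and $v\in\bigcup_i\Theta_i$.
\end{definition}

Every instance has block size $m$, and additive instances have block size $1$. A buyer's values for different blocks may be correlated. In a \emph{multi-unit} instance, each $v(S)$ is a concave function of $|S|$.

\paragraph{The Benchmark.}
Let $\REV$ be the largest expected revenue of a randomized, Bayesian incentive compatible and interim individually rational mechanism when there is no aftermarket. Fix an optimal mechanism. Let $X_i(t)$ and $P_i(t)$ be buyer $i$'s interim lottery and payment when she reports $t$, so that $\REV=\sum_i\E[P_i(v_i)]$. Write $\bot$ for abstention, and set $X_i(\bot)=\emptyset$ and $P_i(\bot)=0$. Then
\begin{equation}\label{eq:ic}
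v(X_i(v))-v(X_i(t))\ge P_i(v)-P_i(t)\qquad\text{for all }v\in\Theta_i,\ t\in\Theta_i\cup\{\bot\}.
\end{equation}
Also $P_i\ge0$. Otherwise, raising all of $i$'s payments by $-\min_tP_i(t)$ would preserve \eqref{eq:ic} and increase revenue.

\subsection{The Combined Market}

An \emph{auction} gives each buyer a finite set of actions and maps action profiles to random allocations and payments. Payments may be negative, and revenue is their net sum. Each buyer has an abstention action, under which she receives nothing and pays nothing.

After the auction, each buyer observes the allocation, her payment and a signal. Signals may depend arbitrarily on valuations, actions and the outcome. The buyers then play a \emph{trade mechanism}, which reallocates the items that were sold and makes transfers. As in \citet{BILL}, it has two properties.
\begin{itemize}
\item \emph{Voluntary participation.} Each buyer has an opt-out action that secures at least the value of her auction bundle, whatever the others do.
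\item \emph{Weak budget balance.} The buyers' payments in the aftermarket have a non-negative sum.
\end{itemize}
Buyers who abstained from the auction may trade. The two stages form the \emph{combined market}.

\begin{definition}
An auction \emph{guarantees} revenue $R$ if its expected revenue is at least $R$ for all signals, every trade mechanism, and every Bayes--Nash equilibrium (BNE) of the combined market. Let $\ROB$ be the supremum of the revenues that auctions guarantee. The \emph{price of resale} is $\REV/\ROB$.
\end{definition}

Auctions are finite, so an equilibrium exists whenever the signals and the trade mechanism are finite. In particular no guarantee is vacuous, and the aftermarket with no trade shows that $\ROB\le\REV$.

\section{Revenue Loss and Secondary Markets}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are multi-unit instances with $m$ items and unit-demand buyers whose price of resale is at least $\ln m-O(\log\log m)$. There are single-item instances whose price of resale is arbitrarily close to $2$.
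\end{theorem}

Both bounds use the \emph{competitive aftermarket}, a multi-unit version of the one in \citet{CS}. All values are revealed. If $k$ units were sold, they move to the $k$ buyers with the highest values, at a price equal to the $(k+1)$-st highest value.

\begin{example}\label{ex:multi}
There are $m$ units and $m$ unit-demand buyers. Fix $s>0$. Buyer $i$ has value $z_i=1/(i+s)$ or $0$, each with probability $1/2$.
\end{example}

\begin{example}\label{ex:single}
There is one item. Buyer 1 has value $1$. Buyer 2 has value $H>1$ with probability $1/H$, and value $0$ otherwise.
\end{example}

\begin{proposition}\label{prop:lower}
In these examples, every auction has an equilibrium in which the aftermarket clears competitively. Every such equilibrium has revenue at most $\frac12(1+3/\sqrt s)$ in Example~\ref{ex:multi}, and at most $1$ in Example~\ref{ex:single}.
\end{proposition}

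The proof is in Appendix~\ref{apx:lower}. Without resale, the personal prices $z_i$ earn $\frac12\sum_iz_i\ge\frac12\ln\frac m{s+1}$ in Example~\ref{ex:multi}. Taking $s=\ln^2m$ gives the first claim of Theorem~\ref{thm:lower}. In Example~\ref{ex:single}, offering the item to buyer 2 at price $H$ and then to buyer 1 at price $1$ earns $2-1/H$. This gives the second claim.

\paragraph{Discussion.}
If values were known, the seller could defend personal prices by threatening to sell nothing unless everyone pays. With uncertain values she cannot tell a buyer who waits for the aftermarket from one whose value is zero. The quantity sold becomes a public good on which buyers ride free, much as in \citet{MP}. In Example~\ref{ex:multi} this leaves the seller with little more than the revenue of a single price.

\section{Revenue Guarantees via Gains from Trade}\label{sec:framework}

This section reduces guarantees in the combined market to inequalities about the auction alone. For a strategy profile $\sigma$ of the auction, let $u_i(\sigma)$ be buyer $i$'s ex ante utility with no aftermarket, and let $R(\sigma)$ be the expected revenue. Let $S$ be the random set of items sold, and define
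\[
\Wel(\sigma)=\E[\OPT(\bv,S)].
\]
The first lemma is the opt-out argument of \citet{BILL}. They use it to bound welfare from below. We use it to restrict how buyers can bid.

\begin{lemma}\label{lem:basic}
Let $\sigma$ be the auction strategies in a BNE of a combined market, and let $W^{\mathrm{fin}}$ be the expected welfare of its final allocation. For all auction strategies $\sigma'_1,\dots,\sigma'_n$,
\[
\sum_iu_i(\sigma'_i,\sigma_{-i})+R(\sigma)\le W^{\mathrm{fin}}\le\Wel(\sigma).
\]
\end{lemma}
\begin{proof}
Buyer $i$ can play $\sigma'_i$ and opt out, so her equilibrium utility is at least $u_i(\sigma'_i,\sigma_{-i})$. By weak budget balance, equilibrium utilities sum to at most $W^{\mathrm{fin}}-R(\sigma)$. The final allocation uses only items in $S$.
\end{proof}

An auction is \emph{direct} if buyer $i$'s actions are the reports $\Theta_i\cup\{\bot\}$. It need not be incentive compatible. We treat $\bot$ as having value zero for every bundle. For a direct auction, define
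\[
T(\sigma)=\sum_iu_i(\tr,\sigma_{-i})+R(\sigma),\qquad \Delta(\sigma)=T(\sigma)-\Wel(\sigma).
\]
Thus $\Delta$ is the buyers' total regret for not reporting truthfully, minus the gains from trade left after the auction. By Lemma~\ref{lem:basic}, every equilibrium has $\Delta\le0$.

\subsection{Enforcing Quotas}

Let $t_i$ be buyer $i$'s report under $\sigma$, and let $\alpha_i$ be its distribution. The pairs $(v_i,t_i)$ are independent across buyers. We say that $\sigma$ is \emph{within quota} if $\alpha_i(t)\le F_i(t)$ for all $i$ and all $t\in\Theta_i$. Buyers within quota may still lie, and they may abstain as often as they like.

\begin{lemma}\label{lem:quota}
Suppose that in a direct auction $\mech$, every $\sigma$ within quota with $\Delta(\sigma)\le0$ has $R(\sigma)\ge R$. Then $\ROB\ge R$.
\end{lemma}
\begin{proof}
For an integer $K$, define $\mech_K$ by adding bets to $\mech$. Along with her report, buyer $i$ may name one type $t\in\Theta_{i+1}$, with indices modulo $n$. She then pays the seller a stake of $KF_{i+1}(t)$. If buyer $i+1$ reports $t$, that buyer pays her $K$. To abstain, a buyer reports $\bot$ and does not bet.

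Consider a BNE of a combined market whose auction is $\mech_K$. Let $\sigma$ be its reporting strategies and let $s\ge0$ be the expected total stake. With $u_i$, $R$ and $\Delta$ referring to $\mech$, the seller earns $R(\sigma)+s$. Put $e_i=\max_{t\in\Theta_i}(\alpha_i(t)-F_i(t))^+$.

Let buyer $i$ deviate by reporting truthfully and placing her best bet, if any is profitable. The bet earns her $Ke_{i+1}$ in expectation. Her value is independent of buyer $i-1$'s bet, so her expected payment on that bet equals buyer $i-1$'s expected stake. The deviation utilities therefore sum to $\sum_iu_i(\tr,\sigma_{-i})+K\sum_ie_i-s$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:excess}
\Delta(\sigma)+K\sum_ie_i\le0.
\end{equation}

Fix $\epsilon>0$ and suppose that no $\mech_K$ guarantees $R-\epsilon$. Then for each $K$ some $\sigma^K$ satisfies \eqref{eq:excess} and $R(\sigma^K)<R-\epsilon$. The strategy profiles of $\mech$ form a compact set, on which $\Delta$, $R$ and the $e_i$ are continuous. Any limit point of the $\sigma^K$ is thus within quota, has $\Delta\le0$, and has revenue at most $R-\epsilon$. This contradicts the hypothesis.
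\end{proof}

\subsection{Securing Participation}

Within quota, the distribution of reports can differ from the prior only if someone abstains. Let $o_i=\alpha_i(\bot)$ and $\omega=\sum_i\sum_{k\ne i}o_io_k$. Below, $O(\omega)$ hides a constant that may depend on the instance and the auction, but not on $\sigma$. For any fixed function $\varphi$ of the reports and every $\sigma$ within quota,
\begin{equation}\label{eq:expand}
\E_\alpha[\varphi]=\E_F[\varphi]+\sum_k\big(\E_{\alpha_k\times F_{-k}}[\varphi]-\E_F[\varphi]\big)+O(\omega).
\end{equation}
To see this, expand the product of the measures $F_k+(\alpha_k-F_k)$ and use $\|\alpha_k-F_k\|_1=2o_k$.

Consider a direct auction with allocation rule $x$ and payment rule $p$. Let $W^*$ and $R^*$ be its expected welfare and revenue under truthful reports, and define
\[
h_k(t)=\E_{\bv_{-k}}\Big[p_k(t,\bv_{-k})+\sum_{i\ne k}v_i(x_i(t,\bv_{-k}))\Big].
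\]

\begin{lemma}\label{lem:bonus}
If every $\sigma$ within quota satisfies
\begin{equation}\label{eq:first}
\Wel(\sigma)\le W^*+\sum_k\big(\E_{\alpha_k}[h_k]-\E_{F_k}[h_k]\big)+O(\omega),
\end{equation}
then $\ROB\ge R^*$.
\end{lemma}
\begin{proof}
By independence, $T(\sigma)$ is the expectation under $\alpha$ of a fixed function of the reports. It equals $W^*$ at $\alpha=F$. Replacing only $F_k$ by $\alpha_k$ leaves buyer $k$'s truthful utility unchanged, and changes the remaining terms by $\E_{\alpha_k}[h_k]-\E_{F_k}[h_k]$. So by \eqref{eq:expand} and \eqref{eq:first}, there is a constant $C\ge0$ with $\Delta(\sigma)\ge-C\omega$ within quota.

Now pay each buyer who does not report $\bot$ a bonus of $\epsilon>0$, plus $C$ for each buyer who does. Put $b_i=\epsilon+C\sum_{k\ne i}o_k$. Buyer $i$'s truthful utility rises by $b_i$, and revenue falls by $\sum_i(1-o_i)b_i$. Hence $\Delta$ rises by $\sum_io_ib_i=\epsilon\sum_io_i+C\omega$. In the new auction, a profile within quota with $\Delta\le0$ must have $o_i=0$ for all $i$. Then $\alpha=F$, and the revenue is $R^*-n\epsilon$. Apply Lemma~\ref{lem:quota} and let $\epsilon\to0$.
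\end{proof}

\section{Revenue Guarantees for Combinatorial Auctions}\label{sec:main}

For block size $d$, let $\lambda=1$ if $d=1$, and let $\lambda=1+2\ln(2d)$ otherwise.

\begin{theorem}\label{thm:main}
Every instance with independent, finitely supported priors and block size $d$ satisfies $\REV\le\rho(d)\cdot\ROB$, where $\rho(1)<10$ and $\rho(d)=\ln d+O(\sqrt{\log d})$ for $d\ge2$.
\end{theorem}

The case $d=1$ covers additive buyers, and $d=m$ covers all monotone valuations. By Theorem~\ref{thm:lower}, the leading term $\ln d$ cannot be improved.

\subsection{Vickrey Auctions with Reserves}

For $r>0$, consider the allocations of block $B_j$ that maximize welfare minus $r$ per allocated item. Let $N_j(r)$ be the largest number of items that such an allocation uses. It is a function of $\bv$. Define
\[
A_j=\sup_{r>0}\ r\,\E[N_j(r)],\qquad A=\sum_jA_j.
\]
If $A_j=0$ then nobody values block $j$. We discard such blocks and assume that some block remains.

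\begin{proposition}\label{prop:vcg}
$\ROB\ge A$.
\end{proposition}
\begin{proof}
Fix reserves $r_j>0$ and let $r(S)=\sum_jr_j|S\cap B_j|$. Let $f(\bt)$ be the maximum of $\sum_it_i(x_i)-r(\bigcup_ix_i)$ over allocations that give nothing to abstainers. The auction picks a maximizer $x$ whose sold set $S$ has the largest $r(S)$. It charges
\[
p_k=f(\bot,\bt_{-k})-f(\bt)+t_k(x_k).
\]
Removing $x_k$ from the allocation shows that $p_k\ge r(x_k)$. The maximization separates over blocks, so $R^*\ge\sum_jr_j\E[N_j(r_j)]$.

Here $h_k(t)=\E[f(\bot,\bv_{-k})]+\E[r(S(t,\bv_{-k}))]$. By \eqref{eq:expand} with $\varphi=r(S)$, the right side of \eqref{eq:first} equals, up to $O(\omega)$,
\[
W^*+\E_\alpha[r(S)]-\E_F[r(S)]=\E[f(\bv)]+\E_\alpha[r(S)].
\]
This is at least $\Wel(\sigma)$, because $\OPT(\bv,S)\le f(\bv)+r(S)$ for every set $S$. Apply Lemma~\ref{lem:bonus} and optimize the reserves.
\end{proof}

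The next lemma shows that $A_j$ controls both the frequency of high values and the welfare of low values. For a threshold $\tau$, let $L_j(\tau)$ be the expected optimal welfare from allocating $B_j$ among the buyers with $v_i(B_j)<\tau$.

\begin{lemma}\label{lem:tails}
For every block $j$:
\begin{enumerate}
\item[(a)] $\Pr[\max_iv_i(B_j)\ge z]\le\lambda A_j/z$ for all $z>0$.
\item[(b)] If $\tau\ge A_j$ and $\Pr[\max_iv_i(B_j)\ge\tau]\le\delta<1$, then $L_j(\tau)\le\dfrac{A_j(1+\ln(d\tau/A_j))}{1-\delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $j$ and let $W=\OPT(\bv,B)$. The maximum of welfare minus $r$ per item is a piecewise linear function of $r$. It equals $W$ at $r=0$ and has slope $-N(r)$ almost everywhere. If $N(z)=0$ it vanishes at $z$, and then $W=\int_0^zN(r)\dd r$. Also $N(r)\le d$ and $\E[N(r)]\le A/r$.

(a) It suffices to bound $\Pr[W\ge z]$. We have $\Pr[N(z)\ge1]\le A/z$. If $d=1$, then $W\ge z$ implies $N(z)=1$ and we are done. In general, $W\ge z$ and $N(z)=0$ imply $\int_{z/(2d)}^zN(r)\dd r\ge z/2$. This integral has mean at most $A\ln(2d)$, and Markov's inequality gives the claim.

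(b) Let $\mathcal E$ be the event that $v_i(B)<\tau$ for all $i$. On $\mathcal E$ we have $N(\tau)=0$. Replace each buyer who has $v_i(B)\ge\tau$ by a fresh draw from $F_i$ conditioned on $v_i(B)<\tau$. The new profile retains all other buyers, and by independence it has the law of $\bv$ given $\mathcal E$. Therefore
\[
L(\tau)\le\E[W\mid\mathcal E]\le\frac1{1-\delta}\int_0^\tau\min\{d,A/r\}\dd r=\frac{A(1+\ln(d\tau/A))}{1-\delta}.\qedhere
\]
\end{proof}

\subsection{The Menu Auction}

The \emph{menu auction} is a direct auction with parameters $\delta,\eta\in(0,1)$, thresholds $\tau_j>0$, and functions $g_j:[\tau_j,\infty)\to[0,\delta]$. A valuation or report $t$ is \emph{high} in block $j$ if $t(B_j)\ge\tau_j$, and \emph{low} otherwise.
\begin{enumerate}
\item Each buyer $i$ pays the fee $(1-\delta)(1-\eta)P_i(t_i)$.
\item If no report is high in block $j$, the block is not sold. Otherwise its \emph{leader} is the buyer $i$ with the largest $z=t_i(B_j)$, with ties broken by index.
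\item With probability $1-\delta$ the leader receives a draw from $X_i(t_i)\cap B_j$. With probability $\delta-g_j(z)$ she receives all of $B_j$. With probability $g_j(z)$ she receives nothing from the block. Nobody else receives any of it.
\end{enumerate}
The value $g_j(z)$ will bound the probability that a report of $z$ is outbid. Define
\[
\delta'=\ln\frac1{1-\delta},\qquad
G_j=\sum_i\E\big[v_i(B_j)\,g_j(v_i(B_j))\,\ind\{v_i(B_j)\ge\tau_j\}\big],\qquad
Q(\sigma)=\sum_i\E[P_i(t_i)].
\]

\begin{lemma}\label{lem:menu}
Suppose that for every block $j$ we have $\Pr[\max_iv_i(B_j)\ge\tau_j]\le\delta$, and that the reports under $\sigma$ satisfy
\begin{equation}\label{eq:reports}
\Pr[\max_it_i(B_j)\ge z]\le g_j(z)\qquad\text{for all }z\ge\tau_j.
\end{equation}
Then in the menu auction
\[
\Delta(\sigma)\ge(1-\delta)\eta\big(\REV-Q(\sigma)\big)-\sum_j\Big(2G_j+\delta\delta'\tau_j+(1-\delta+\delta')L_j(\tau_j)\Big).
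\]
\end{lemma}
\begin{proof}
Fix a block and drop its index. Write $V_i=v_i(B)$, $L=L(\tau)$ and $w_i(t)=v_i(X_i(t)\cap B)$. Let $S$ be the set sold from this block. If independent events have a union of probability at most $\delta$, then their probabilities sum to at most $\delta'$. Hence $\sum_i\Pr[t_i\text{ high}]\le\delta'$.

\emph{What the aftermarket can achieve.} We claim that for every buyer, value and report,
\begin{equation}\label{eq:key}
\E[v_i(S)\mid v_i,t_i]\le\delta V_i+(1-\delta)w_i(t_i).
\end{equation}
The other reports are independent of $(v_i,t_i)$. If $t_i$ is low, then $S$ is empty unless another report is high, which has probability at most $\delta$. If $t_i$ is high with $t_i(B)=z$, then $i$ fails to lead with probability at most $g(z)$. That event contributes at most $g(z)V_i$. The event that she leads contributes at most $(\delta-g(z))V_i+(1-\delta)w_i(t_i)$. This proves \eqref{eq:key}.

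Call a buyer \emph{active} if her value or her report is high. Then $\OPT(\bv,S)$ is at most the sum of $v_i(S)$ over active buyers, plus the optimal welfare of the inactive buyers from $S$. The latter is zero unless some report $t_k$ is high. In that case it is at most the optimal welfare from $B$ of the low-value buyers other than $k$, which is independent of $t_k$. Summing over $k$, inactive buyers contribute at most $\delta'L$ in expectation. An active buyer with a low value has $V_i<\tau$ and a high report. So \eqref{eq:key} gives
\begin{equation}\label{eq:upper}
\E[\OPT(\bv,S)]\le\sum_i\E\big[\delta V_i\ind\{V_i\ge\tau\}+(1-\delta)w_i(t_i)\big]+\delta\delta'\tau+\delta'L.
\end{equation}

\emph{What truthful reports achieve.} Let buyer $i$ have a high value and report it against $\sigma_{-i}$. She leads with probability at least $1-g(V_i)$. As leader she receives expected value $(\delta-g(V_i))V_i+(1-\delta)w_i(v_i)$, which is at most $V_i$. Her expected value from the block is therefore at least
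\[
\delta V_i+(1-\delta)w_i(v_i)-2V_ig(V_i).
\]
The optimal mechanism makes feasible allocations, so $\sum_i\E[w_i(v_i)\ind\{V_i<\tau\}]\le L$. Thus the values that the $n$ truthful deviations obtain from the block sum to at least
\begin{equation}\label{eq:lower}
\sum_i\E\big[\delta V_i\ind\{V_i\ge\tau\}+(1-\delta)w_i(v_i)\big]-2G-(1-\delta)L.
\end{equation}

\emph{Comparison.} Subtract \eqref{eq:upper} from \eqref{eq:lower}. The terms $\delta V_i$, which may be far larger than $\REV$, cancel. Sum over blocks and include the fees. Writing $\mathrm{Err}$ for the sum over $j$ in the statement, we get
\[
\Delta(\sigma)\ge(1-\delta)\sum_i\E\big[v_i(X_i(v_i))-v_i(X_i(t_i))\big]-(1-\delta)(1-\eta)\big(\REV-Q(\sigma)\big)-\mathrm{Err}.
\]
By \eqref{eq:ic}, the sum over $i$ is at least $\REV-Q(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/(12\lambda)$, $\tau_j=\lambda A_j/\delta$ and $g_j(z)=\lambda A_j/z$. Let $\sigma$ be within quota. Then $\Pr[t_i(B_j)\ge z]\le\Pr[v_i(B_j)\ge z]$ for all $i$, $j$ and $z>0$. By independence and Lemma~\ref{lem:tails}(a), both hypotheses of Lemma~\ref{lem:menu} hold.

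We have $G_j=\lambda A_j\sum_i\Pr[v_i(B_j)\ge\tau_j]\le\lambda\delta'A_j$ and $\delta\delta'\tau_j=\lambda\delta'A_j$. With Lemma~\ref{lem:tails}(b), this gives $\mathrm{Err}\le\gamma A$, where
\[
\gamma=3\lambda\delta'+\Big(1+\frac{\delta'}{1-\delta}\Big)\big(1+\ln(12d\lambda^2)\big).
\]
If also $\Delta(\sigma)\le0$, Lemma~\ref{lem:menu} yields
\[
R(\sigma)=(1-\delta)(1-\eta)Q(\sigma)\ge(1-\eta)\big((1-\delta)\REV-\gamma A/\eta\big).
\]
By Lemma~\ref{lem:quota}, the right side is a lower bound on $\ROB$. If $\gamma A<(1-\delta)\REV$, choose $\eta=\sqrt{\gamma A/((1-\delta)\REV)}$ to obtain
\[
\sqrt{(1-\delta)\REV}\le\sqrt{\ROB}+\sqrt{\gamma A}.
\]
Otherwise this inequality is trivial. Since $A\le\ROB$ by Proposition~\ref{prop:vcg}, the theorem holds with
\[
\rho(d)=\frac{(1+\sqrt\gamma)^2}{1-\delta}.
\]
For $d=1$ we have $\delta=1/12$ and $\gamma<4.08$, so $\rho(1)<9.95$. For large $d$ we have $\delta'=O(1/\log d)$ and $\gamma=\ln d+O(\log\log d)$, so $\rho(d)=\ln d+O(\sqrt{\log d})$.
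\end{proof}

\subsection{A Tight Bound for a Single Item}

For one item we use the auction of \citet{AC04}. Buyer $i$ has a reserve $r_i$, and she \emph{triggers} a sale if she participates and reports at least $r_i$. If anyone triggers, the highest participating report wins, with ties broken by index. Let $\beta$ be the highest report other than that of the winner $k$. She pays $\beta$ if another buyer triggers, and $\max\{\beta,r_k\}$ otherwise.

\begin{theorem}\label{thm:single}
Consider a single item and independent, finitely supported priors. For any reserves, $\ROB$ is at least the truthful revenue of this auction. For suitable reserves that revenue is at least $\REV/2$.
\end{theorem}

The proof is in Appendix~\ref{apx:single}. The first claim says that the revenue of the auction studied by \citet{CS} can be approached in \emph{all} equilibria, once bonuses and bets are added. With Theorem~\ref{thm:lower}, the second shows that the worst-case price of resale for one item is exactly $2$.

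\section{Multi-Unit Auctions without Subsidies}\label{sec:plain}

In multi-unit instances, pay-your-bid pricing can replace the bonuses and bets at the cost of a constant factor. We treat $M$ as a single block, so $d=m$.

\begin{theorem}\label{thm:plain}
In every multi-unit instance with independent, finitely supported priors, an auction with non-negative payments and no bets guarantees $\Omega(\REV/\log(2m))$.
\end{theorem}

The first candidate is the discriminatory auction with reserve $r$. Each buyer submits non-increasing marginal bids from a finite grid. Among the bids of at least $r$, up to $m$ of the highest win, and winners pay their winning bids.

\begin{proposition}\label{prop:disc}
In a multi-unit instance, the discriminatory auction with a suitable reserve and grid guarantees $A/44$.
\end{proposition}

The second candidate is the \emph{first-price menu auction} with target $R_0$. It is the menu auction with $\delta=\eta=1/2$, $\tau=4R_0$ and $g(z)=\sqrt{R_0/z}$, in which a leader with $t_i(M)=z$ also pays the bid $\sqrt{R_0z}$. The bids take the place of the quotas: if high reports are too frequent, the seller already meets her target.

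\begin{proposition}\label{prop:fp}
For arbitrary monotone valuations, if $\REV\ge400\lambda A$, then the first-price menu auction with target $R_0=\REV/16$ guarantees $R_0$.
\end{proposition}

Both proofs are in Appendix~\ref{apx:plain}. Theorem~\ref{thm:plain} follows from Proposition~\ref{prop:fp} when $\REV\ge400\lambda A$, and from Proposition~\ref{prop:disc} otherwise. Its order is optimal by Theorem~\ref{thm:lower}.

\paragraph{Open Questions.}
We do not know whether Theorem~\ref{thm:main} holds, even up to constants, for all valuations without subsidies or bets. The worst-case price of resale for additive buyers lies between $2$ and $10$, and its exact value is open.

\appendix

\section{Missing Proof for the Revenue Loss}\label{apx:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We first express the competitive aftermarket as a trade mechanism. The signals reveal $\bv$. Each buyer names a value profile or declines. Suppose $k$ units were sold. If all buyers name the same profile, the $k$ highest named values get one unit each. All units are traded at the $(k+1)$-st highest named value $\pi$, with $\pi=0$ if $k=n$. In every other case there is no trade. This mechanism is voluntary and exactly budget balanced.

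If all name the truth, a buyer who holds $x_i$ units gets $(v_i-\pi)^++\pi x_i$. This is at least her payoff without trade, so naming the truth is an equilibrium after every history. Given this continuation, the auction stage is a finite Bayesian game and has an equilibrium. Fix any such equilibrium. Every type has non-negative utility, since she can abstain.

Suppose buyer $i$ has value $z>0$ or $0$. Type $z$ can bid as type $0$ does. Her higher value can only raise $\pi$, so her expectation of $\pi x_i-p_i$ is at least the utility of type $0$, which is non-negative. She also gets $(z-\pi)^+=(z-\beta)^+$. Here $\beta$ is the $k$-th highest value among the others, with $\beta=\infty$ if $k=0$ and $\beta=0$ if $k=n$. Let $D(y)$ count the buyers with value at least $y>0$. The utility of type $z$ therefore satisfies
\begin{equation}\label{eq:mimic}
U_i(z)\ge\E\Big[\int_0^z\ind\{D(y)<k\}\dd y\ \Big|\ v_i=0\Big].
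\end{equation}
Revenue equals final welfare minus the buyers' utilities.

\emph{Example~\ref{ex:single}.} Let $q$ be the probability of a sale given $v_2=0$. Welfare is at most $1+(1-1/H)q$. By \eqref{eq:mimic}, buyer 2's ex ante utility is at least $q(H-1)/H$. So revenue is at most $1$.

\emph{Example~\ref{ex:multi}.} Let $C(y)=|\{i:z_i\ge y\}|$. Each buyer's two types are equally likely. So by \eqref{eq:mimic}, ex ante utilities sum to at least $\E\int_0^\infty(C(y)-D(y))\ind\{D(y)<k\}\dd y$. Welfare is $\E\int_0^\infty\min\{k,D(y)\}\dd y$. Revenue is therefore at most
\begin{equation}\label{eq:two}
\E\int_0^\infty k\,\ind\{D(y)\ge k\}\dd y+\int_0^\infty\E\big[(2D(y)-C(y))^+\big]\dd y.
\end{equation}
The sequence $Z_i=2D(z_i)-i$ is a simple random walk. Whatever $k$ is, the first integral is at most
\[
\max_iz_iD(z_i)\le\frac12+\frac12\max_i\frac{Z_i^+}{i+s}.
\]
For $a>0$, the process $\exp(2aZ_i-2a^2i)$ is a non-negative supermartingale starting at $1$. The maximal inequality gives $\Pr[\exists i:Z_i\ge a(i+s)]\le e^{-2a^2s}$. Integrating over $a$ shows that $\E[\max_iZ_i^+/(i+s)]\le1/\sqrt s$.

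Next, $2D(y)-C(y)$ is a sum of $C(y)\le1/y$ independent signs, so its positive part has mean at most $1/(2\sqrt y)$. It vanishes for $y>1/s$. Hence the second term of \eqref{eq:two} is at most $1/\sqrt s$, and the total is at most $\frac12(1+3/\sqrt s)$.
\end{proof}

\section{Missing Proof for a Single Item}\label{apx:single}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For the first claim we verify \eqref{eq:first}. Put $q_k=\Pr[v_k\ge r_k]$, $\beta_k=\max_{i\ne k}v_i$ and
\[
c_k=\E\big[\max\{\beta_k,r_k\}\,\ind\{v_i<r_i\text{ for all }i\ne k\}\big].
\]
Let the buyers other than $k$ be truthful, and consider $k$'s payment plus their welfare. If one of them triggers, this sum is $\beta_k$ whatever $k$ reports. If none does, it is $\max\{\beta_k,r_k\}$ when $k$ triggers and $0$ otherwise. So $h_k(t)$ is a constant plus $c_k\ind\{t\text{ triggers}\}$. Within quota, buyer $k$ triggers with probability $q_k-\epsilon_k$ for some $\epsilon_k\ge0$. It therefore suffices to show that
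\begin{equation}\label{eq:acv}
\Wel(\sigma)\le W^*-\sum_k\epsilon_kc_k.
\end{equation}

Let $\nu_k(v)=\Pr[v_k=v\text{ and }k\text{ does not trigger}]$. Let $\mu_k$ be the restriction of $F_k$ to $[0,r_k)$, and let $\mu'_k$ be $\mu_k$ plus an atom of mass $\epsilon_k$ at $r_k$. The measures $\nu_k$ and $\mu'_k$ have the same mass. Since $\nu_k\le F_k$, the measure $\nu_k$ stochastically dominates $\mu'_k$. The maximum is monotone and non-negative, so
\[
\int\max_iv_i\dd(\times_k\nu_k)\ge\int\max_iv_i\dd(\times_k\mu'_k)\ge\int\max_iv_i\dd(\times_k\mu_k)+\sum_k\epsilon_kc_k.
\]
The left side is $\E[\max_iv_i]-\Wel(\sigma)$, and the last integral is $\E[\max_iv_i]-W^*$. This proves \eqref{eq:acv}, and Lemma~\ref{lem:bonus} gives $\ROB\ge R^*$.

For the second claim, let $\phi_i(c)=\max_{r\ge c}(r-c)\Pr[v_i\ge r]$. This function is continuous and non-increasing, so some $c\ge0$ satisfies $c=\sum_i\phi_i(c)$. Let $r_i\ge c$ attain $\phi_i(c)$.

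For one buyer and an item that costs $c$ to supply, a posted price maximizes profit among incentive compatible and individually rational mechanisms \citep{Myerson,RZ}. Applied to the interim rules of the optimal mechanism, this gives $\E[P_i(v_i)]\le\phi_i(c)+c\Pr[i\text{ wins}]$. Summing over buyers, $\REV\le2c$.

Under truthful reports, our auction earns at least $r_i$ when only buyer $i$ triggers, and at least $c$ when several buyers do. With $q_0=\prod_i(1-q_i)$,
\[
R^*\ge c(1-q_0)+\sum_i(r_i-c)q_i\prod_{k\ne i}(1-q_k)\ge c(1-q_0)+q_0\sum_i\phi_i(c)=c.\qedhere
\]
\end{proof}

\section{Missing Proofs for Auctions without Subsidies}\label{apx:plain}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Let $D_i(z)\le m$ count buyer $i$'s marginal values that are at least $z$. Then $N(z)=\min\{m,\sum_iD_i(z)\}$. Write $\bar N(z)=\E[N(z)]\le A/z$. Supports are finite, so we can choose the reserve $r$ with $2r\bar N(2r)=A$. In particular $A\le2rm$. Let $b(z)=r(z/r)^{1/5}$. Let the grid contain $0$ and $b(z)$ for every marginal value $z\ge r$ that occurs.

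Fix a BNE of a combined market, with auction strategies $\sigma$ and revenue $R$. Let buyer $i$ deviate by bidding $b(z)$ on each unit of marginal value $z\ge r$, and $0$ on the rest. Let $Y_i(z)$ count the units she wins whose marginal value is at least $z$. Since $b(r)=r$, her utility is $\int_r^\infty(1-b'(z))Y_i(z)\dd z$.

Let $K_i(z)$ be the number of other buyers' bids of at least $b(z)$, capped at $m$. In equilibrium at least $K_i(z)$ units are sold for at least $b(z)$ each, so $\E[K_i(z)]\le R/b(z)$. Moreover
\[
Y_i(z)\ge\min\{D_i(z),\,m-K_i(z)\}\ge D_i(z)\big(1-K_i(z)/m\big).
\]
As $K_i$ and $D_i$ are independent, $\sum_i\E[Y_i(z)]\ge\bar N(z)\big(1-R/(mb(z))\big)^+$. Put $I=\int_r^\infty\bar N(z)\dd z$. Since $0\le b'\le1$, the deviation utilities sum to at least
\[
I-\int_r^\infty\frac Az\Big(b'(z)+\frac R{mb(z)}\Big)\dd z=I-\frac A4-\frac{5AR}{mr}\ge I-\frac A4-10R.
\]
The number $k$ of units sold in equilibrium satisfies $r\E[k]\le R$. Hence
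\[
\Wel(\sigma)=\E\int_0^\infty\min\{k,N(z)\}\dd z\le2R+\int_{2r}^\infty\bar N(z)\dd z\le2R+I-\frac A2.
\]
Lemma~\ref{lem:basic} gives $I-A/4-9R\le2R+I-A/2$, that is, $R\ge A/44$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fp}]
Put $\Lambda=\lambda A$, so that $\Lambda\le R_0/25$. Suppose that some BNE, with auction strategies $\sigma$, has revenue below $R_0$. Fees and bids are non-negative. The fees give $Q(\sigma)\le4R_0$. Markov's inequality for the leader's bid gives \eqref{eq:reports}. By Lemma~\ref{lem:tails}(a), $\Pr[\max_iv_i(M)\ge\tau]\le\Lambda/\tau\le1/2$. So Lemma~\ref{lem:menu} applies to $\sigma$.

Charging the bid $\sqrt{R_0z}=zg(z)$ lowers the truthful utilities by at most $G$ in total, and it does not lower revenue. Lemmas~\ref{lem:basic} and~\ref{lem:menu}, with $\delta'=\ln2$, therefore give
\begin{equation}\label{eq:fp}
3R_0=\tfrac14(\REV-4R_0)\le3G+1.4R_0+1.2L(\tau).
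\end{equation}
For $z\ge\tau$, independence gives $\sum_i\Pr[v_i(M)\ge z]\le-\ln(1-\Lambda/z)\le2\Lambda/z$. Hence
\[
G\le\sqrt{R_0}\Big(\frac{2\Lambda}{\sqrt\tau}+\int_\tau^\infty\frac{\Lambda}{z^{3/2}}\dd z\Big)=2\Lambda\le0.08R_0.
\]
By Lemma~\ref{lem:tails}(b) and the inequalities $1+\ln m\le\lambda$ and $\ln x\le\sqrt x$,
\[
L(\tau)\le2\Lambda+2\sqrt{A\tau}\le2\Lambda+4\sqrt{\Lambda R_0}\le0.88R_0.
\]
The right side of \eqref{eq:fp} is then below $2.7R_0$, a contradiction.
\end{proof}

\section{Efficiency with Symmetric Buyers}\label{apx:symmetric}

Building on \citet{HK} and \citet{CH}, \citet{BILL} prove that first-price and all-pay auctions with two i.i.d.\ buyers remain efficient in the combined market. They assume a bounded atomless prior with positive density, an ex post individually rational aftermarket, and monotone bids. They conjecture that monotonicity is unnecessary. We remove all three assumptions. In this appendix only, supports may be infinite and bids range over $[0,\infty)$.

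\begin{theorem}
Let $n\ge2$ buyers have i.i.d.\ non-negative values with finite mean for one item. Consider the first-price auction with any tie-breaking rule, followed by any signals and any trade mechanism. In every BNE the final allocation is almost surely efficient. For $n=2$ the same holds for the all-pay auction.
\end{theorem}
\begin{proof}
As in \citet{FFGL}, we build deviations from the equilibrium bid distribution. Lemma~\ref{lem:basic} does not use finiteness. Applied with zero bids, it shows that the revenue $R$ is finite. Let $v(\cdot)$ be the quantile function of the prior. Each buyer can generate a uniform $q\in(0,1)$ with $v_i=v(q)$. Let $H_i$ be the distribution function of buyer $i$'s equilibrium bid, and fix $\epsilon>0$.

In the first-price auction, let $b(q)=\min\{b:\prod_iH_i(b)\ge q^n\}$. Then $\int_0^1b(q)\,nq^{n-1}\dd q=R$. Let buyer $i$ deviate by bidding $b(q)+\epsilon$ if this is below $v(q)$, and $0$ otherwise. The former bid wins with probability at least $\prod_{k\ne i}H_k(b(q))$. By the inequality of arithmetic and geometric means,
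\[
\sum_i\prod_{k\ne i}H_k(b(q))\ge n\Big(\prod_kH_k(b(q))\Big)^{(n-1)/n}\ge nq^{n-1}.
\]
So the deviation utilities sum to at least
\[
\int_0^1\big(v(q)-b(q)-\epsilon\big)^+nq^{n-1}\dd q\ge\E[\max_iv_i]-R-\epsilon.
\]

In the all-pay auction with two buyers, let each buyer bid $\epsilon$ above the $q$-quantile of the other's bid. She wins with probability at least $q$. The deviation utilities sum to at least $2\int_0^1q\,v(q)\dd q-R-2\epsilon=\E[\max_iv_i]-R-2\epsilon$.

In both cases, Lemma~\ref{lem:basic} and $\epsilon\to0$ give $W^{\mathrm{fin}}\ge\E[\max_iv_i]$. Realized welfare never exceeds $\max_iv_i$, so the two are equal almost surely.
\end{proof}

\end{document}
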